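# Self Correcting Markov Chain Monte Carlo with Independent Proposals

Claude

*Autonomous unpublished manuscript*

## Summary

The self regenerative sampler of Sahu and Zhigljavsky builds a Markov chain by repeating independent proposals a random number of times. Its asymptotic variance is at least that of importance sampling, and the same holds for every rule with conditionally independent, unbiased repetitions. This article gives a rule under which the asymptotic variance is zero for every integrand with finite self regenerative variance. The state space need only be countably generated, the weights may be unbounded, and the target may be non-normalized. The output is a component of a time homogeneous Markov chain whose explicit invariant distribution has the target as a marginal.

The rule needs a complete family of functions with known means under the proposal. It also needs an auxiliary memory, in general infinite dimensional, which is started from a prescribed distribution. For Hölder integrands and weights on a cube we obtain explicit error rates. A regenerative version has arbitrarily small asymptotic variance for each fixed integrand as above.

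**Key Words:** Asymptotic variance; Importance Markov chain; Importance sampling; Randomized rounding; Regeneration.

## 1 Introduction

A simple way to sample from a target distribution $\pi$ is to draw independent proposals $Z_1,Z_2,\ldots$ from a distribution $\psi$ and to record $\xi_n$ copies of $Z_n$. If the mean of $\xi_n$ given $Z_n$ is $\kappa w(Z_n)$, where $w=d\pi/d\psi$ and $\kappa>0$, then the recorded points form an unweighted sample aimed at $\pi$. Each proposal costs one evaluation of the target.

The self regenerative (SR) algorithm of Sahu and Zhigljavsky (2003) uses geometric counts. Their Theorem 1 shows that the output is an ergodic Markov chain with invariant distribution $\pi$. Their Theorem 5 shows that the average of a function $f$ over the output of $N$ proposals is asymptotically normal with variance $\sigma^2_{SR}/N$, where

$$\sigma^2_{SR}=\sigma_f^2/\kappa+2V_f,\qquad V_f=\int \tilde f^2w\,d\pi, \tag{1}$$

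provided that this quantity is finite. Here $I_f=\int f\,d\pi$, $\tilde f=f-I_f$ and $\sigma_f^2=\int\tilde f^2d\pi$. The number $V_f$ is the asymptotic variance of self-normalized importance sampling.

Gåsemyr (2002) found more efficient chains of the same kind. The importance Markov chain of Andral *et al.* (2024) allows any distribution for the counts, by passing to an extended state space. With independent proposals its variance per proposal is

$$V_f+\kappa^{-2}\int\tilde f(x)^2\,\mathrm{Var}(\xi\mid Z=x)\,\psi(dx). \tag{2}$$

They show that (2) is least when $\kappa w$ is randomly rounded to an adjacent integer. Bertholom *et al.* (2026) study the ergodicity of that chain. Gerber *et al.* (2019) remove the resampling noise for bounded continuous $f$ by sorting a stored sample. None of these methods goes below $V_f$, and neither does the Metropolis–Hastings independence sampler (Deligiannidis and Lee, 2018).

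In this article both terms of (1) are removed. The proposals remain independent draws from $\psi$, the target is evaluated once per proposal, and each count is fixed before the next proposal is seen. Only the rule for the counts changes: it now responds to the errors accumulated so far. We call the algorithm self correcting (SC). It uses a complete family of functions with mean zero under $\psi$, and a memory which is in general infinite dimensional. Neither has to be tailored to $f$. Our main result, Theorem 2, says that the mean squared error is then $o(1/N)$ whenever (1) is finite. The feedback leaves $\pi$ as the exact stationary marginal.

Errors below the Monte Carlo order are known in other settings. Scrambled nets achieve them for all square integrable functions by giving up independent inputs (Owen, 1997). Control variate methods achieve them with real weights computed after the run (Oates *et al.*, 2017; Portier and Segers, 2019). Kernel thinning compresses a sample with little loss on a reproducing kernel Hilbert space (Dwivedi and Mackey, 2021). Closest in spirit are the online thinning of Dwivedi *et al.* (2019), where both target and proposal are uniform, and self-repelling walks on finite spaces (Doshi *et al.*, 2023; Ding and Anantharam, 2026).

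Several of our tools have earlier sources. Bounding a discrepancy by a walk that preserves a fixed distribution is the idea of Liu *et al.* (2022). They noted that a parity obstruction prevents a walk with steps $\pm1$ from preserving a Gaussian distribution. Aden-Ali (2026) and Altschuler and Tikhomirov (2026) get round this by coupling three walks. We use instead a single walk and a density with compactly supported Fourier transform. Product invariant distributions for self-repelling processes appear in Benaïm and Gauthier (2017), and our holding times resemble the event times of Bouchard-Côté *et al.* (2018). Splitting a sum into forward and backward martingales is due to Lyons and Zheng (1988).

Section 2 describes the algorithm and Section 3 states the main results. Section 4 treats regeneration, Section 5 gives two examples, and Section 6 discusses the limits of the results. The proofs are collected in the Appendix.

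## 2 The SC Algorithm

### 2.1 Description

Let $(\mathbb E,\mathcal E)$ be a measurable space with $\mathcal E$ countably generated. Throughout, $\pi$ and $\psi$ are probability measures on it, $\pi$ is absolutely continuous with respect to $\psi$, and $w$ is a finite version of $d\pi/d\psi$. As for the SR, only the product $\kappa w$ is used. Any positive multiple of the ratio of the non-normalized densities will therefore serve.

We write $\psi(g)=\int g\,d\psi$. The norms of $L^2(\psi)$ and $L^2(\pi)$ are $\|\cdot\|_\psi$ and $\|\cdot\|_\pi$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Let $L_0^2(\psi)=\{g\in L^2(\psi):\psi(g)=0\}$.

Choose two finite or infinite sequences $u=(u_j)$ and $v=(v_j)$ of measurable functions such that, for all $x$ and $j$,

$$\sum_i|u_i(x)|\le\frac1{24},\qquad \sum_i|v_i(x)|\le\frac1{24},\qquad \psi(u_j)=0. \tag{3}$$

We call the pair *complete* if the linear span of the $u_j$ is dense in $L^2_0(\psi)$ and that of the $v_j$ is dense in $L^2(\pi)$. Finite sequences are padded with zeros.

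Let $\nu$ be the distribution of an i.i.d. real sequence with common density

$$\rho(t)\propto\left(\frac{\sin^2t+\sinh^21}{1+t^2}\right)^2. \tag{4}$$

For a real sequence $g$ and a direction $y\in\ell^1$ put

$$L_y(g,t)=\prod_j\frac{\rho(g_j+ty_j)}{\rho(g_j)},\qquad \ell_k^y(g)=\frac{\partial^k}{\partial t^k}L_y(g,t)\Big|_{t=0}.$$

For a power series $A(\lambda)=\sum_kA_k\lambda^k$ write $A[g;y]=\sum_kA_k\ell_k^y(g)$. The algorithm uses the series

$$Q_p(\lambda)=\frac{e^{p\lambda}-1}{e^\lambda-1},\qquad 0\le p<1.$$

Draw $H_0$ and $G_0$ independently from $\nu$, and set $n=1$ and $m=0$.

**Algorithm 1:** (Self Correcting MCMC.)

STEP I: Draw $Z_n\sim\psi$, independently of the past.

STEP II: Draw $B_n>0$ with survival function $t\mapsto e^{-t}L_{u(Z_n)}(H_{n-1},t)$. Put $H_n=H_{n-1}+B_nu(Z_n)$.

STEP III: Put $a_n=\kappa w(Z_n)B_n$ and $p_n=a_n-\lfloor a_n\rfloor$. Let $\xi_n=\lfloor a_n\rfloor+1$ with probability $Q_{p_n}[G_{n-1};v(Z_n)]$, and $\xi_n=\lfloor a_n\rfloor$ otherwise. Put $G_n=G_{n-1}+(a_n-\xi_n)v(Z_n)$.

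STEP IV: Put $X_{m+j}=Z_n$ for $1\le j\le\xi_n$, and increase $m$ by $\xi_n$.

STEP V: Increase $n$ by one and go to Step I.

The Appendix shows that Steps II and III are well defined. We call $Y_n=(H_n,G_n)$ the *memory* and write $\bar\nu=\nu\otimes\nu$. Let $T_n=\xi_1+\cdots+\xi_n$, so that a run of $N$ proposals has output size $M=T_N$.

If the $B_n$ were standard exponential variables independent of everything else, and $\xi_n$ were Poisson with mean $a_n$, then the counts would be geometric and we would recover the SR. In that description the exponentially weighted proposals contribute $2V_f$ to (1), and the Poisson sampling contributes $\sigma_f^2/\kappa$. Step II corrects the first error and Step III corrects the second.

### 2.2 Choice of $u$ and $v$

If $\sum_j|\varphi_j(x)|\le1$ for all $x$, then

$$v_j=\varphi_j/48,\qquad u_j=v_j-\psi(v_j) \tag{5}$$

satisfy (3). Take $\varphi_j=2^{-j}1_{A_j}$, where $A_1,A_2,\ldots$ is a countable algebra generating $\mathcal E$. The resulting pair is complete for every $\pi$. Thus a complete pair always exists, and it involves only probabilities under the proposal.

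Even these probabilities can be avoided. Suppose that $\mathbb E=\mathbb R^d$ and that $\psi$ has a positive continuous non-normalized density $\tilde\psi$. Let $C_0,C_1,\ldots$ be the dyadic cubes and put

$$u_j=\frac{c_j}{\tilde\psi}\left\{\frac{1_{C_j}}{\mathrm{vol}(C_j)}-\frac{1_{C_0}}{\mathrm{vol}(C_0)}\right\},\qquad j\ge1,$$

with $c_j>0$ so small that $|u_j|\le2^{-j}/24$. Then $\psi(u_j)=0$. A function in $L^2(\psi)$ which is orthogonal to all the $u_j$ has the same Lebesgue average over every dyadic cube, so it is constant. Hence these $u_j$ span a dense subspace of $L_0^2(\psi)$.

## 3 Analysis

Condition (3) is assumed from now on. Completeness is assumed only where it is stated.

### 3.1 Basic Properties

The memory records two kinds of accumulated error:

$$\sum_{n=1}^NB_nu(Z_n)=H_N-H_0,\qquad \sum_{n=1}^N(\xi_n-a_n)v(Z_n)=G_0-G_N. \tag{6}$$

The next two lemmas show that its distribution never changes, so these errors do not grow with $N$. They also show that the feedback does limited harm to functions which are not recorded.

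**Lemma 1** *Each $H_n$ has distribution $\nu$. The $B_n$ are i.i.d. standard exponential, and $B_n$ is independent of $(Z_n,H_n)$. For $g\in L^2_0(\psi)$,*

$$\Big\|\sum_{n=1}^NB_ng(Z_n)\Big\|_2\le2\sqrt N\,\|g\|_\psi. \tag{7}$$

**Lemma 2** *Let $\mathcal A$ be the $\sigma$-field generated by $H_0$ and all the $(Z_n,B_n)$. Given $\mathcal A$, each $G_n$ has distribution $\nu$ and each $\xi_n$ has mean $a_n$. For $g\in L^2(\pi)$,*

$$\Big\|\sum_{n=1}^N(\xi_n-a_n)g(Z_n)\Big\|_2\le\sqrt{5\kappa N}\,\|g\|_\pi. \tag{8}$$

*In both (7) and (8) the sum may be replaced by its largest absolute partial sum, if the right hand side is multiplied by $5/2$.*

In particular $Y_n\sim\bar\nu$ and $E(\xi_n\mid Z_n)=\kappa w(Z_n)$ for every $n$.

Following Andral *et al.* (2024), we keep track of the number of copies still to be recorded. For $T_{n-1}<m\le T_n$ let $W_m=(X_m,\,T_n-m,\,Y_n)$.

**Theorem 1** *Assume (3). Then:*

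*(i) The sequence $W_1,W_2,\ldots$ is a time homogeneous Markov chain. The distribution $\bar\pi$ given by*

$$\bar\pi(\phi)=\frac1\kappa E\sum_{r=0}^{\xi_1-1}\phi(Z_1,r,Y_1) \tag{9}$$

*is invariant, and its first marginal is $\pi$.*

*(ii) With $Y_0\sim\bar\nu$, as in Algorithm 1, the distribution of $X_m$ converges to $\pi$ in total variation as $m\to\infty$.*

### 3.2 Estimation of Integrals and Efficiency

We use the same estimator as the SR,

$$\bar f_N=\frac1M\sum_{m=1}^Mf(X_m),$$

with $\bar f_N=0$ if $M=0$. Let $D_N=\sum_{n=1}^N\xi_n\tilde f(Z_n)$, so that $\bar f_N-I_f=D_N/M$ when $M>0$.

The variance (1) is finite exactly when $\tilde f\in L^2(\pi)$ and $w\tilde f\in L_0^2(\psi)$. In that case define

$$\Delta_f(t)=\inf_{\theta,\theta'}\left\{2\|w\tilde f-\theta\cdot u\|_\psi+\sqrt{\frac5\kappa}\,\|\tilde f-\theta'\cdot v\|_\pi+\frac4{\sqrt t}\Big(|\theta|+\frac{|\theta'|}\kappa\Big)\right\}. \tag{10}$$

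The infimum is over sequences with finitely many non-zero terms, and $|\cdot|$ is the Euclidean norm. Also let

$$\beta=\int_{\{w>0\}}\exp\Big\{-\frac{3}{2\kappa w}\Big\}\,d\psi>0.$$

**Theorem 2** *Assume (3), and let $\kappa>0$ and $f\in L^1(\pi)$. For Algorithm 1:*

*(i) $M/N\to\kappa$ and $\bar f_N\to I_f$ almost surely.*

*(ii) If (1) is finite, then for every $N$ we have $\|D_N\|_2\le\kappa\sqrt N\,\Delta_f(N)$ and*

$$N\,E(\bar f_N-I_f)^2\le\Big(\frac{4\kappa}\beta\Big)^2\Delta_f(N)^2+C\,\pi(f^2)\,e^{-cN}, \tag{11}$$

*where the positive constants $C$ and $c$ depend only on $\kappa$ and $\beta$.*

*(iii) If (1) is finite and the pair $(u,v)$ is complete, then*

$$N\,E(\bar f_N-I_f)^2\to0\quad\text{as }N\to\infty. \tag{12}$$

*Moreover, $m^{-1/2}\sum_{j=1}^m\tilde f(X_j)\to0$ in probability as $m\to\infty$.*

The condition on $f$ in part (iii) is exactly that of Theorem 5(ii) of Sahu and Zhigljavsky (2003). The limiting variance (1), or (2) for the later rules, is replaced by zero. One chain achieves this for all such $f$.

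Without completeness the loss is bounded. The choice $\theta=\theta'=0$ gives $\Delta_f(N)^2\le7\sigma^2_{SR}$, so $ED_N^2$ never exceeds seven times its value for the SR.

A run of given length needs only a finite dimensional memory. The constants in (11) do not involve $u$ or $v$. Hence (12) remains true if the run of length $N$ uses only the first $J_N$ functions of each sequence in a complete pair, for any $J_N\to\infty$.

### 3.3 Rate of Convergence

Let $\mathbb E=[0,1)^d$. For a dyadic cube $S$ with side $2^{-j}$, $j\ge0$, and lowest corner $x_S$, and for a multi-index $k\in\{0,1,\ldots\}^d$, put

$$\varphi_{S,k}(x)=\frac{2^{-d-(k_1+\cdots+k_d)}}{(j+1)(j+2)}\,\{2^j(x-x_S)\}^k\,1_S(x). \tag{13}$$

These non-negative functions sum to at most one, and (5) turns them into a complete pair. Let $C^\alpha$ be the usual Hölder class on the closed cube: the derivatives of order $l=\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha-l$.

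**Theorem 3** *Let $(u,v)$ be given by (5) and (13). If $f$ and $w$ belong to $C^\alpha$ for some $\alpha>0$, then for $N\ge2$*

$$\|\bar f_N-I_f\|_2\le C\times\begin{cases}N^{-1/2-\alpha/d}(\log N)^2,&\alpha<d/2,\\ N^{-1}(\log N)^{5/2},&\alpha=d/2,\\ N^{-1},&\alpha>d/2.\end{cases}$$

*The constant $C$ does not depend on $N$, and it is uniform over $f$ in the unit ball of $C^\alpha$.*

The algorithm does not use the value of $\alpha$. For uniform $\pi$, every randomized method using $N$ values of $f$ has worst case root mean squared error at least of order $N^{-1/2-\alpha/d}$ on the unit ball of $C^\alpha$. This is Bakhvalov's theorem; see Novak (1988). So for $\alpha\le d/2$ only the logarithms in Theorem 3 could be improved.

For $\alpha>d/2$ the limit comes from the use of a running unweighted average. If the distribution of $X_m$ tends to $\pi$ in total variation and $\sigma_f^2>0$, then $\sum_{j\le m}\tilde f(X_j)$ cannot tend to zero in probability, because its increments do not. No such average of $m$ points has error $o_P(1/m)$.

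## 4 Regeneration

Zero variance for all integrands cannot be combined with regeneration in the usual sense. Suppose that a sampler's output consists of i.i.d. tours with square integrable lengths. The asymptotic variance for $1_A$ is then proportional to the second moment of the sum of $1_A-\pi(A)$ over a tour. If it vanishes for every $A$ in a countable generating algebra, then almost every non-empty tour has empirical distribution $\pi$. This is impossible unless $\pi$ is a finite mixture of point masses.

Regeneration can, however, be restored at a small cost in variance. Fix $0<\epsilon<1$. Before each proposal, with probability $\epsilon$ and independently of everything else, replace the memory by a new draw from $\bar\nu$. The replacements are regeneration times and, as for the SR, they are observed directly.

**Theorem 4** *Assume (3). For the algorithm with replacement probability $\epsilon$:*

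*(i) If (1) is finite, then $\sqrt N(\bar f_N-I_f)$ converges in distribution to a centered normal variable with standard deviation $\sigma_\epsilon\le\Delta_f(1/\epsilon)$. If also the pair $(u,v)$ is complete, then $\sigma_\epsilon\to0$ as $\epsilon\to0$.*

*(ii) If $w$ is bounded and $Y_0\sim\bar\nu$, then the distribution of $X_m$ converges to $\pi$ in total variation at a geometric rate, which may depend on $\epsilon$.*

Thus, given a complete pair and any such $f$ with $V_f>0$, the regenerative chain is more efficient than importance sampling once $\epsilon$ is small. In the setting of Theorem 3 with $\alpha>d/2$, the proof of that theorem gives $\sigma_\epsilon^2=O(\epsilon)$.

## 5 Examples

### 5.1 A Finite State Space

Let $\mathbb E$ be finite, as in the binomial example of Sahu and Zhigljavsky (2003). Use (5) with $\varphi_j$ the indicator of the $j$th state. Then $\tilde f$ lies in the span of $v$, and $w\tilde f$ lies in the span of $u$. Hence $\Delta_f(N)=O(N^{-1/2})$, and by (11) the mean squared error is $O(N^{-2})$ for every $f$ and every $\kappa$.

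### 5.2 A Beta Target

Sahu and Zhigljavsky (2003) also consider the Beta$(3/4,3/4)$ target with a uniform proposal and $f(x)=x$. Here $w$ is unbounded, (1) is finite, and the SR has error of order $N^{-1/2}$. We use (5) and (13) with $d=1$.

Let $g=w\tilde f$ and $\delta=\min(x,1-x)$. Then $|g(x)|\le C\delta^{-1/4}$ and $|g'(x)|\le C\delta^{-5/4}$. Let $g_j$ be the step function which agrees with $g$ at the midpoints of the dyadic intervals of length $2^{-j}$. On the $k$th such interval from the nearer endpoint, $|g_j-g_{j-1}|\le C2^{j/4}k^{-5/4}$.

It follows that $g_J=\theta\cdot v$ with $|\theta|\le CJ^22^{J/4}$. The same bounds on $g$ and $g'$ give $\|g-g_J\|_\psi\le C2^{-J/4}$. Since $\psi(g)=0$, replacing $g_J$ by $\theta\cdot u=g_J-\psi(g_J)$ does not increase this distance. Finally, $\tilde f$ is a linear combination of two of the $v_j$.

Taking $2^J$ of order $N/(\log N)^4$ in (10) and (11), we obtain

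$$\|\bar f_N-I_f\|_2=O(N^{-3/4}\log N).$$

## 6 Discussion

The importance sampling variance is not a lower bound for samplers that repeat independent proposals from a known distribution. With suitably dependent counts the whole asymptotic variance disappears, while $\pi$ remains the exact stationary marginal.

Some properties of the SR are given up. The SC chain is Markov on an extended space rather than on $\mathbb E$, and we do not retain reversibility. Theorem 1(ii) concerns $X_m$ with the memory started from $\bar\nu$, not the whole chain from an arbitrary state. Cost has been measured in evaluations of the target, so the work of updating the memory is not counted. The constants have not been optimized, and no claim is made about running times in practice.

## Appendix: Theorem Proofs

We write $|y|_1$ for the $\ell^1$ norm. In the expression $2\pi$, the letter $\pi$ denotes the usual number.

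**Lemma A.1** *The density $\rho$ has mean zero and variance less than 3. For $y\in\ell^1$ the function $L_y(g,\cdot)$ is entire and $|\ell_k^y(g)|\le(12|y|_1)^k$. For real $t$ and bounded measurable $F$,*

$$|\log L_y(g,t)|\le12|t||y|_1,\qquad \partial_tL_y(g,t)=L_y(g,t)\,\ell_1^y(g+ty), \tag{A.1}$$

$$\int F(g)L_y(g,t)\,\nu(dg)=\int F(g-ty)\,\nu(dg). \tag{A.2}$$

*If $|y|_1\le1/24$ and $\sum_k|A_k|2^{-k}<\infty$, then*

$$\int F(g-ty)\,A[g;y]\,\nu(dg)=\int F(g)\,(e^{t\lambda}A)[g;y]\,\nu(dg),\qquad \int A[g;y]\,\nu(dg)=A(0). \tag{A.3}$$

**Proof of Lemma A.1.** The density is symmetric, and the squared numerator in (4) lies between $\sinh^41$ and $\cosh^41$. Since $\int t^2(1+t^2)^{-2}dt=\int(1+t^2)^{-2}dt$, the variance is at most $\coth^41<3$.

We have $\rho\propto|K|^4$, where

$$K(t)=\frac{\sin(t+i)}{t+i}=\frac12\int_{-1}^1e^{ir(t+i)}dr.$$

Differentiate $k\ge1$ times under the integral and integrate once by parts in $r$. This gives $|K^{(k)}(t)|\le2\cosh1/|t+i|$ for real $t$. Also $|K(t)|\ge\sinh1/|t+i|$. As $2\coth1<3$, we get $|K^{(k)}|\le3^k|K|$. Leibniz's rule applied to $K^2\bar K^2$ now yields $|\rho^{(k)}|\le12^k\rho$.

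So the $j$th factor of $L_y(g,t)$ is a power series in $t$ with constant term one, dominated coefficient by coefficient by $\exp(12|y_j|t)$. The product therefore converges locally uniformly in $t\in\mathbb C$, and it is dominated in the same sense by $\exp(12|y|_1t)$. This gives the bound on $\ell_k^y$. Both parts of (A.1) follow from $|\rho'/\rho|\le12$ and

$$\ell_1^y(g)=\sum_jy_j\,\rho'(g_j)/\rho(g_j).$$

If $F$ depends on finitely many coordinates, then (A.2) holds with any long enough finite product in place of $L_y$, by a change of variables. Dominated convergence and a monotone class argument give (A.2) in general.

By (A.2), $\int F(g-ty)L_y(g,t')\,\nu(dg)=\int F(g)L_y(g,t+t')\,\nu(dg)$. Differentiating $k$ times at $t'=0$ gives

$$\int F(g-ty)\,\ell_k^y(g)\,\nu(dg)=\int F(g)\sum_{j\ge0}\frac{t^j}{j!}\,\ell_{k+j}^y(g)\,\nu(dg).$$

Multiply by $A_k$ and sum over $k$. The sums converge absolutely since $|\ell_k^y|\le2^{-k}$, and the first part of (A.3) follows. Taking $F=1$ in (A.2) shows that $\int\ell_k^y\,d\nu=0$ for $k\ge1$, which proves the second part. □

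By (3) and (A.1), the function in Step II is a survival function whose hazard rate lies in $[1/2,3/2]$. The next lemma justifies Step III. The case $p=0$ is trivial, since $Q_0=0$.

**Lemma A.2** *Let $0<p<1$, $s=p(1-p)$ and $|y|_1\le1/24$. Put $Q_p^*(\lambda)=Q_p(-\lambda)$. Then $Q_p[g;y]$ and $Q^*_p[g;y]$ lie within $s/3$ of $p$. Moreover, there is a power series $\eta$ with $\eta(0)=1$ and $\sum_k|\eta_k|2^{-k}\le16/9$ such that*

$$\frac s2\,\big\{e^{-(1-p)\lambda}-e^{p\lambda}\big\}\,\eta(\lambda)=Q_p(\lambda)-p. \tag{A.4}$$

**Proof of Lemma A.2.** The Bernoulli polynomials are defined by $\lambda e^{t\lambda}/(e^\lambda-1)=\sum_kb_k(t)\lambda^k/k!$. They satisfy $b_0=1$, $b_1(t)=t-1/2$ and $\int_0^1b_k=0$ for $k\ge1$. For $k\ge2$ their Fourier series give $|b_k(t)|/k!\le4(2\pi)^{-k}$ on $[0,1]$. In particular $|b_k(t)|/k!\le2^{-k}$ there for all $k$.

The $k$th coefficient of $Q_p$ is $\int_0^pb_k(t)\,dt/k!$. It equals $p$ for $k=0$ and $-s/2$ for $k=1$. For $k\ge2$ its modulus is at most

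$$4\min(p,1-p)(2\pi)^{-k}\le8s(2\pi)^{-k}\le s2^{-k}.$$

Thus $Q_p=p+s\gamma$, where $\gamma_0=0$, $\gamma_1=-1/2$ and $|\gamma_k|\le2^{-k}$. The first claim follows from $\sum_{k\ge1}4^{-k}=1/3$.

Now take

$$\eta(\lambda)=\frac{-2\gamma(\lambda)}\lambda\cdot\frac{\lambda e^{(1-p)\lambda}}{e^\lambda-1}.$$

Each factor has constant term one and $k$th coefficient at most $2^{-k}$ in modulus, so $\sum_k|\eta_k|2^{-k}\le(4/3)^2$. Direct substitution gives (A.4). □

**Proof of Lemma 1.** Suppose that $H_{n-1}\sim\nu$. Given $H_{n-1}=h$ and $Z_n=z$, the density of $B_n$ is

$$e^{-t}L_{u(z)}(h,t)\big\{1-\ell_1^{u(z)}(h+tu(z))\big\}.$$

By (A.2), the distribution of $(Z_n,B_n,H_n)$ is therefore

$$\big\{1-\ell_1^{u(z)}(h)\big\}\,\psi(dz)\;e^{-t}dt\;\nu(dh). \tag{A.5}$$

The function $\ell_1^{u(z)}(h)$ is linear in $u(z)$, so its integral against $\psi(dz)$ vanishes by (3). Hence $H_n\sim\nu$, and $B_n$ is standard exponential and independent of $(Z_n,H_n)$. By induction this holds for all $n$.

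Let $\mathcal G_n$ be generated by $H_n$ and the $(Z_i,B_i)$ with $i>n$. By the Markov property, $(Z_n,B_n)$ and $\mathcal G_n$ are conditionally independent given $H_n$. So $B_n$ is independent of $(Z_n,\mathcal G_n)$, and in particular the $B_n$ are i.i.d.

Write

$$\sum_{n=1}^NB_ng(Z_n)=\sum_{n=1}^Ng(Z_n)+\sum_{n=1}^N(B_n-1)g(Z_n).$$

The first sum has i.i.d. centered terms. The $n$th term of the second is $\mathcal G_{n-1}$-measurable and has mean zero given $\mathcal G_n$, so these terms are martingale differences in reversed time. Each sum has norm $\sqrt N\|g\|_\psi$, which proves (7). □

**Proof of Lemma 2.** Steps I and II make no use of $G_0$ or of Step III. We may therefore condition on $\mathcal A$ and treat the $Z_n$ and $a_n$ as constants.

Consider one step, with $y=v(Z_n)$, $p=p_n$, $G=G_{n-1}\sim\nu$ and $G'=G_n$. We drop $y$ from the brackets. Let $I=\xi_n-\lfloor a_n\rfloor$ and $e=I-p=\xi_n-a_n$, so that $G'=G-ey$. If $p=0$ then $e=0$ and $G'=G$, and we put $\omega=0$ below. Let $p>0$ and $s=p(1-p)$.

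By (A.3), $EI=Q_p(0)=p$. We have the identities

$$e^{(1-p)\lambda}Q_p=Q_p^*,\qquad e^{-p\lambda}(1-Q_p)=1-Q_p^*.$$

Hence (A.3) gives, for bounded $F$,

$$E\{F(G')I\}=\int F(g)\,Q_p^*[g]\,\nu(dg),\qquad E\{F(G')(1-I)\}=\int F(g)\,(1-Q_p^*[g])\,\nu(dg).$$

So $G'\sim\nu$, and $q=Q_p^*[G']$ is the conditional probability of $I=1$ given $G'$. The first assertion follows by induction.

By Lemma A.2, $q=p+s\gamma^*$ with $|\gamma^*|\le1/3$. Therefore

$$q(1-q)=s\{1+(1-p)\gamma^*\}(1-p\gamma^*)\ge2s/3.$$

Define

$$\omega=\frac s2\,\eta[G']\,\frac{I-q}{q(1-q)}.$$

Clearly $E(\omega\mid G')=0$. Also $G=G'+(1-p)y$ when $I=1$, and $G=G'-py$ when $I=0$. Conditioning on $G'$ and using (A.3) and (A.4), we get

$$\begin{aligned}E\{F(G)\omega\}&=\frac s2\int\{F(g+(1-p)y)-F(g-py)\}\,\eta[g]\,\nu(dg)\\&=\int F(g)\,(Q_p[g]-p)\,\nu(dg)=E\{F(G)e\}.\end{aligned}$$

Thus $E(e-\omega\mid G)=0$. Next, $Ee^2=s$ and $E(e\omega)=(s/2)E\eta[G']=s/2$. It follows that

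$$E(e-\omega)^2=E\omega^2=\frac{s^2}4E\frac{\eta[G']^2}{q(1-q)}\le\frac s4\Big(\frac{16}9\Big)^2\frac32\le\frac{5a_n}4.$$

Now restore the index $n$ and write

$$\sum_{n=1}^Ne_ng(Z_n)=\sum_{n=1}^N(e_n-\omega_n)g(Z_n)+\sum_{n=1}^N\omega_ng(Z_n).$$

Given $\mathcal A$, the variables of step $n$ depend on the earlier steps only through $G_{n-1}$, and on the later steps only through $G_n$. So the terms of the first sum are martingale differences, and those of the second are martingale differences in reversed time. Each sum has conditional second moment at most $\frac54\sum_na_ng(Z_n)^2$. By Lemma 1, $E\{a_ng(Z_n)^2\}=\kappa\|g\|_\pi^2$, and (8) follows.

In both lemmas the forward sum and the backward sum each account for half of the stated bound. By Doob's inequality, passing to the largest partial sum multiplies the forward bound by 2. It multiplies the backward bound by at most 3, because an initial sum is the total minus a final sum. This gives the factor $5/2$. □

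In the remaining proofs $(Y,Z,B,\xi,Y')$ stands for $(Y_0,Z_1,B_1,\xi_1,Y_1)$. Note that $\xi\ge1$ whenever $\kappa w(Z)B\ge1$. Hence

$$Pr(\xi\ge1\mid Y=y)\ge\beta\ \text{ for all }y,\qquad Pr(\xi\ge1\mid Y')\ge\beta/2. \tag{A.6}$$

The first bound holds because the hazard rate of $B$ is at most $3/2$. The second follows from (A.5), the bound $1-\ell_1^{u(z)}\ge1/2$, and the independence of $G_1$ and $\mathcal A$.

**Proof of Theorem 1 (i).** The argument follows Proposition 3 of Andral *et al.* (2024). From $(x,r,y)$ with $r\ge1$ the process moves to $(x,r-1,y)$. From $(x,0,y)$ the algorithm runs with memory $y$ until a count is positive, which happens almost surely by (A.6). These moves define a Markov kernel $P$.

For bounded $\phi$, the function $J(y)=P\phi(x,0,y)$ does not depend on $x$, and

$$J(y)=E\big\{\phi(Z,\xi-1,Y')1_{\xi\ge1}+J(Y')1_{\xi=0}\mid Y=y\big\}.$$

Since $Y$ and $Y'$ both have distribution $\bar\nu$, integration gives $E\{J(Y')1_{\xi\ge1}\}=E\{\phi(Z,\xi-1,Y')1_{\xi\ge1}\}$. Therefore

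$$\kappa\,\bar\pi(P\phi)=E\sum_{r=0}^{\xi-2}\phi(Z,r,Y')+E\{J(Y')1_{\xi\ge1}\}=\kappa\,\bar\pi(\phi).$$

Finally $E\{\xi1_A(Z)\}=\kappa\pi(A)$, so $\bar\pi$ is a probability measure with first marginal $\pi$. □

**Proof of Theorem 1 (ii).** Let $F_m$ be the density, with respect to $\bar\nu$, of the measure $\sum_{n\ge0}Pr(T_n=m,\,Y_n\in dy)$. Here $T_0=0$, and $F_m=0$ for $m<0$. Then $X_m$ has the $\psi$-density

$$d_m(z)=\sum_{k\ge1}\int F_{m-k}(y)\,Pr(\xi\ge k\mid Y=y,Z=z)\,\bar\nu(dy). \tag{A.7}$$

We identify the limit of $d_m$ in four steps.

*Step 1: two bounds.* The Markov property gives

$$F_m(Y')=1_{m=0}+E\{F_{m-\xi}(Y)\mid Y'\}.$$

The same recursion links the successive partial sums over $n$. For $m=0$ only the event $\xi=0$ contributes to the expectation. Induction on these partial sums, using (A.6) and $1+(2/\beta)(1-\beta/2)=2/\beta$, shows that $F_m\le2/\beta$ for all $m$. In particular $d_m\le2\kappa w/\beta$.

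For $m\ge1$ the variable $F_m(Y')$ is a conditional expectation of $F_{m-\xi}(Y)$. So for every $m_0$

$$\sum_{m=1}^{m_0}E\{F_{m-\xi}(Y)-F_m(Y')\}^2=E\sum_{m=1}^{m_0}F_{m-\xi}(Y)^2-\sum_{m=1}^{m_0}\bar\nu(F_m^2)\le\bar\nu(F_0^2). \tag{A.8}$$

*Step 2: limit functions.* Put $y_z=(u(z),\kappa w(z)v(z))\in\ell^1\times\ell^1$. Condition on $Z=z$ and $B=t$, where $\kappa w(z)t<1$. Then $Y$ has a $\bar\nu$-density bounded away from zero. If $\xi=0$ then $Y'=Y+ty_z$, and if $\xi=1$ then $Y'=Y+ty_z-(0,v(z))$. By Lemma A.2 the first case has probability bounded away from zero uniformly in $Y$, and so has the second when $w(z)>0$.

By (A.8) and Fubini's theorem, for $\psi$-almost every $z$ and almost every such $t$,

$$F_m-F_m(\cdot+ty_z)\to0,\qquad F_{m-1}-F_m(\cdot+ty_z-(0,v(z)))\to0 \tag{A.9}$$

in $L^2(\bar\nu)$. The second relation is asserted only when $w(z)>0$.

Take any sequence of indices $m\to\infty$. Pass to a subsequence along which $F_{m+j}$ converges weakly in $L^2(\bar\nu)$, for every $j\in\mathbb Z$, to a limit $\Phi_j$. Then $0\le\Phi_j\le2/\beta$. For $y\in\ell^1\times\ell^1$ define

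$$\Psi_j(y)=\int\Phi_j(y'+y)\,\bar\nu(dy').$$

Lemma A.1 applies to $\bar\nu$, which is also a countable product of copies of $\rho$. By (A.1) and (A.2), translations by elements of $\ell^1\times\ell^1$ preserve null sets and are bounded operators on $L^2(\bar\nu)$, and each $\Psi_j$ is continuous. Passing to the weak limit in (A.9) therefore gives, for all $j$ and $y$,

$$\Psi_j(y+ty_z)=\Psi_j(y),\qquad \Psi_j(y-(0,v(z)))=\Psi_{j-1}(y). \tag{A.10}$$

The first identity holds for $\psi$-almost every $z$. It extends from almost all small $t>0$ to all real $t$ by continuity and iteration. The second holds for $\pi$-almost every $z$.

*Step 3: invariant directions.* Let $\mathcal N$ be the set of directions in $\ell^1\times\ell^1$ such that every $\Psi_j$ is constant on every line with that direction. It is a closed linear subspace, and it contains $y_z$ for $\psi$-almost every $z$. So it contains $\int y_z\,\psi(dz)=(0,\kappa\pi(v))$, where we have used $\psi(u)=0$.

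Let $z$ and $z'$ both satisfy the second identity in (A.10). Then

$$t\mapsto\Psi_j\big(y+t(0,v(z)-v(z'))\big)$$

has period one. Since $|v(z)-v(z')|_1\le1/12$, Lemma A.1 bounds all the derivatives of this function by $2/\beta$. Its $n$th Fourier coefficient, for $n\ne0$, is then at most $(2/\beta)(2\pi|n|)^{-k}$ in modulus for every $k$. So the function is constant, and $(0,v(z)-v(z'))\in\mathcal N$.

Integrating over $z'\sim\pi$ and adding $(0,\pi(v))$ shows that $(0,v(z))\in\mathcal N$ for $\pi$-almost every $z$. Hence also $(u(z),0)\in\mathcal N$ for $\pi$-almost every $z$. By (A.10), all the $\Psi_j$ coincide. Let $b=\Psi_0(0)$.

*Step 4: the limit of $d_m$.* Fix such a $z$. By Step 3 and (A.2),

$$\iint\Phi_j(h,g)\,L_{u(z)}(h,t)\,L_{v(z)}(g,t')\,\nu(dh)\,\nu(dg)=b \tag{A.11}$$

for all $j$, $t$ and $t'$. All derivatives of the left hand side in $t$ and $t'$ therefore vanish.

Write $a=\kappa w(z)t$. Let $\chi_{k,t}$ be the power series $1$, $Q_{a-\lfloor a\rfloor}$ or $0$, according as $k\le\lfloor a\rfloor$, $k=\lfloor a\rfloor+1$ or $k>\lfloor a\rfloor+1$. Steps II and III of the algorithm give

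$$Pr(\xi\ge k\mid Y=(h,g),Z=z)=\int_0^\infty e^{-t}\,(L_{u(z)}-\partial_tL_{u(z)})(h,t)\;\chi_{k,t}[g;v(z)]\,dt.$$

By (A.11), the integral of this probability against $\Phi_{-k}\,d\bar\nu$ equals $b\int_0^\infty e^{-t}\chi_{k,t}(0)\,dt$. Also $\sum_{k\ge1}\chi_{k,t}(0)=\kappa w(z)t$.

The $k$th term of (A.7) is at most $(2/\beta)Pr(\xi\ge k\mid Z=z)$, which is summable in $k$. Hence $d_m(z)\to b\kappa w(z)$ along the subsequence, for $\pi$-almost every $z$. Where $w(z)=0$ both sides vanish. Since $d_m\le2\kappa w/\beta$, the convergence also holds in $L^1(\psi)$, and $\psi(d_m)=1$ forces $b\kappa=1$.

Every sequence of indices thus has a subsequence along which $d_m\to w$ in $L^1(\psi)$. This proves the claim. □

**Proof of Theorem 2.** For any $g$,

$$\sum_{n=1}^N\xi_ng(Z_n)=\kappa\sum_{n=1}^NB_n(wg)(Z_n)+\sum_{n=1}^N(\xi_n-a_n)g(Z_n). \tag{A.12}$$

(i) Suppose first that $g$ and $wg$ are bounded. Apply (7) to $wg-\pi(g)$, apply (8) to $g$, and use the law of large numbers for the $B_n$. This shows that $N^{-1}\sum_n\xi_ng(Z_n)\to\kappa\pi(g)$ in mean.

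Such $g$ are dense in $L^1(\pi)$, and $E|\xi_ng(Z_n)|=\kappa\pi(|g|)$. So the convergence in mean holds for all $g\in L^1(\pi)$. The sequence $(Z_n,\xi_n)$ is stationary, and Birkhoff's theorem makes the convergence almost sure. Now take $g=1$ and $g=f$.

(ii) Fix $\theta$ and $\theta'$, and put $r=w\tilde f-\theta\cdot u\in L^2_0(\psi)$ and $r'=\tilde f-\theta'\cdot v\in L^2(\pi)$. By (6) and (A.12),

$$D_N=\kappa\,\theta\cdot(H_N-H_0)+\theta'\cdot(G_0-G_N)+\kappa\sum_{n=1}^NB_nr(Z_n)+\sum_{n=1}^N(\xi_n-a_n)r'(Z_n). \tag{A.13}$$

Under $\nu$ the coordinates are independent and centered, with variance less than 3. So the first two terms have norms at most $4\kappa|\theta|$ and $4|\theta'|$. Bounding the last two terms by (7) and (8), and taking the infimum, we obtain $\|D_N\|_2\le\kappa\sqrt N\Delta_f(N)$.

Let $\Omega$ be the event $\{M<\beta N/4\}$. Outside $\Omega$ we have $|\bar f_N-I_f|\le4|D_N|/(\beta N)$, which gives the first term of (11). On $\Omega$ we use the bound

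$$(\bar f_N-I_f)^2\le I_f^2+\sum_{n=1}^N\xi_n\tilde f(Z_n)^2.$$

Split the indices into the first $\lfloor N/2\rfloor$ and the rest. Let $\Omega_i$, $i=1,2$, be the event that the $i$th part contains fewer than $\beta N/4$ positive counts. Then $\Omega\subset\Omega_1\cap\Omega_2$. By (A.6) and the Chernoff bound for the binomial distribution, each $\Omega_i$ has probability at most $C_1e^{-c_1N}$ given everything that precedes its part. The positive constants $C_1$ and $c_1$ depend only on $\beta$.

For $n$ in the first part, conditioning on that part gives

$$E\{\xi_n\tilde f(Z_n)^21_{\Omega_2}\}\le\kappa\sigma_f^2\,C_1e^{-c_1N}.$$

For $n$ in the second part, Lemma A.2 gives $E(\xi_n\mid Y_{n-1},Z_n,B_n)\le4a_n/3$. The lower bound on the hazard rate gives $E(B_n\mid Y_{n-1},Z_n)\le2$. Conditioning on the first $n-1$ steps, we get

$$E\{\xi_n\tilde f(Z_n)^21_{\Omega_1}\}\le\tfrac83\kappa\sigma_f^2\,C_1e^{-c_1N}.$$

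Sum over $n$ and absorb the powers of $N$ into the exponential. This proves (11).

(iii) By completeness the first two terms in (10) can be made arbitrarily small with fixed $\theta$ and $\theta'$. So $\Delta_f(N)\to0$, and (12) follows from (11).

The variables $\theta\cdot H_n$ are identically distributed and square integrable, so $E\max_{0\le n\le N}(\theta\cdot H_n)^2=o(N)$. The same holds for $\theta'\cdot G_n$. By (A.13) and the last assertion of Lemma 2,

$$\limsup_{N\to\infty}N^{-1/2}\Big\|\max_{n\le N}|D_n|\Big\|_2\le\frac52\big(2\kappa\|r\|_\psi+\sqrt{5\kappa}\,\|r'\|_\pi\big).$$

The right hand side can be made arbitrarily small, so the limit is zero.

Take $N=\lceil2m/\kappa\rceil$. By part (i), $T_N\ge m$ with probability tending to one. On that event $\sum_{j\le m}\tilde f(X_j)$ lies between $D_{n-1}$ and $D_n$ for some $n\le N$, where $D_0=0$. The last assertion follows. □

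**Proof of Theorem 3.** Let $g$ be either $\tilde f$ or $w\tilde f$; both belong to $C^\alpha$. On each dyadic cube $S$ of side $2^{-j}$, let $g_j$ be the Taylor polynomial of $g$ at $x_S$ of degree $\lceil\alpha\rceil-1$. Put $g_{-1}=0$. Then $\sup|g-g_j|\le C2^{-j\alpha}$.

On such a cube, $g_j-g_{j-1}$ is a polynomial of bounded degree in $2^j(x-x_S)$, with modulus at most $C2^{-j\alpha}$. All norms on a finite dimensional space are equivalent, so its coefficients obey a bound of the same form. There are $2^{jd}$ cubes of this size. By (5) and (13), $g_J=\theta\cdot v$ with

$$|\theta|^2\le C\sum_{j=0}^J(j+2)^4\,2^{j(d-2\alpha)}.$$

For $g=w\tilde f$ we have $\psi(g)=0$ and $\theta\cdot u=g_J-\psi(g_J)$, so $\|g-\theta\cdot u\|_\psi\le\|g-g_J\|_\psi$. Hence

$$\Delta_f(N)\le C2^{-J\alpha}+\frac C{\sqrt N}\Big\{\sum_{j=0}^J(j+2)^4\,2^{j(d-2\alpha)}\Big\}^{1/2}.$$

Choose $J$ with $2^{Jd}\le N<2^{(J+1)d}$ and apply (11). The constants depend on $f$ only through its $C^\alpha$ norm. □

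**Proof of Theorem 4.** The replacements cut the run into i.i.d. tours. Each tour is a run of Algorithm 1 with $\tau$ proposals, where $\tau$ is independent of that run and is geometric on $\{1,2,\ldots\}$ with mean $1/\epsilon$.

(i) We have $ED_\tau=0$, since $ED_n=0$ for all $n$. Condition on $\tau$ and bound (A.13) as before, with $\theta$ and $\theta'$ fixed. Minkowski's inequality and $\|\sqrt\tau\|_2=\epsilon^{-1/2}$ then give

$$\|D_\tau\|_2\le\kappa\,\epsilon^{-1/2}\Delta_f(1/\epsilon).$$

The number of tours completed by proposal $N$ is asymptotic to $\epsilon N$, and $M/N\to\kappa$. The unfinished tour contributes $O_P(1)$, because the number of its proposals is stochastically bounded by $\tau$ and is independent of its run. Anscombe's central limit theorem for random sums and Slutsky's lemma give the normal limit, with $\sigma_\epsilon^2=\epsilon\,ED_\tau^2/\kappa^2$. For a complete pair, $\Delta_f(1/\epsilon)\to0$ as $\epsilon\to0$.

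(ii) The output length of a tour is $T_\tau\le\sum_{n\le\tau}(1+\kappa B_n\sup w)$. By Lemma 1 it has a finite exponential moment. It equals one with positive probability. Discard the empty tours, and let $\Lambda$ be the output length of the first remaining tour.

Let $U_m$ be the probability that the first $m$ outputs make up a whole number of tours. Kendall's theorem states that an aperiodic renewal sequence whose increments have an exponential moment converges geometrically (Meyn and Tweedie, 1993, Theorem 15.1.1). So $U_m\to1/E\Lambda$ at a geometric rate. We have

$$Pr(X_m\in A)=\sum_{k=1}^mU_{m-k}\,Pr(\Lambda\ge k,\,X_k\in A).$$

Also $\sum_{k\ge1}Pr(\Lambda\ge k,X_k\in A)=\pi(A)E\Lambda$, because $E\sum_{n\le\tau}\xi_n1_A(Z_n)=\kappa\pi(A)/\epsilon$. Since $Pr(\Lambda\ge k)$ decreases geometrically, $Pr(X_m\in A)\to\pi(A)$ at a geometric rate, uniformly in $A$. □
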